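# A Parisi formula for nonconvex fused regression with Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex fused regression penalizes the coefficients and their successive differences by functions such as SCAD, MCP, capped $\ell_1$ or $\ell_q$. We determine its optimal value when the sample size is proportional to the dimension. The design and the noise are i.i.d. Gaussian, the signal is bounded with convergent local statistics, and the coefficients range over a box. No convexity, sparsity or signal-strength condition is imposed. The limit is a variational formula of Parisi type, and the squared error of every global minimizer approaches the set of minimizers of this formula. For the optimal value, the box can be removed under an explicit condition that always holds for the $\ell_q$ sparsity penalty. For that penalty with concave fusion, we also show that the formula known from convex regression is strictly too small whenever its saddle points are nondegenerate.

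**Keywords:** Fused LASSO; Nonconvex optimization; High-dimensional asymptotics; Parisi formula

## 1. Introduction

Consider the linear model
$$y=X\beta^*+\epsilon, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ and the entries of $\beta^*$ have a natural order. The fused LASSO (FLASSO) of Tibshirani et al. (2005) uses this order by placing $\ell_1$ penalties on the coefficients and on their differences. To reduce the resulting bias, Xiu et al. (2019) proposed to minimize
$$F(\beta)=\frac12\|y-X\beta\|^2+P(\beta),\qquad P(\beta)=\sum_{i=1}^p\Phi_1(\beta_i)+\sum_{i=1}^{p-1}\Phi_2(\beta_{i+1}-\beta_i), \tag{2}$$
with nonconvex $\Phi_1$ and $\Phi_2$. They compared (2) with the FLASSO on a Gaussian design with $n=720$, $p=2560$ and 320 nonzero coefficients, and left the statistical theory open.

These three numbers are of the same order. In such a regime, competing estimators typically differ by constant factors, so rates of convergence cannot rank them. Exact constants are known for convex penalties. This leads to the question studied here: what does the global minimizer of (2) achieve when $n/p$ tends to a constant?

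For i.i.d. Gaussian design and noise, and bounded signals with convergent local statistics, the paper makes three contributions.

1. We find the limit of the minimum of $F/n$ over a box, for every sampling ratio, positive noise level and choice of tuning parameters. The same formula locates the squared error of all global minimizers. It covers the four penalties of Xiu et al. (2019), as well as $\ell_0$ penalties on the coefficients or the jumps.
2. For even penalties that are nondecreasing in $|x|$, we obtain the limit of the unconstrained minimum if $n/p$ tends to a number larger than one, or if $\sup\Phi_1$ exceeds an explicit level.
3. We prove that the formula of the convex theory fails at every nondegenerate saddle point for the $\ell_q$ penalty with concave fusion, and for $\ell_0$ and capped $\ell_1$ without fusion.

Sections 2 and 3 contain related work and preliminaries. Section 4 states the results, Section 5 discusses special cases, and Section 6 concludes. The proofs of the theorems are in the Appendix.

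## 2. Related work

For convex penalties, exact asymptotics follow from message passing, as in Bayati and Montanari (2012), or from Gordon's comparison inequality and convex duality, as in Stojnic (2013) and Thrampoulidis et al. (2018). Zhang et al. (2015) treated the phase transition of total variation minimization. Without convexity, Gordon's inequality only bounds the optimal value from below.

For nonconvex penalties, Zhang and Zhang (2012) bounded the error of the global minimizer, and Loh and Wainwright (2017) proved support recovery under restricted convexity. For nonconvex fusion, Xu and Fan (2019) gave recovery guarantees for an iterative method, and Stokell et al. (2021) proved oracle properties under a separation condition. These results do not give exact constants in the proportional regime.

The replica method supplies predictions in that regime, see Kabashima et al. (2009) and Rangan et al. (2012). Physicists have long expected the simplest, replica symmetric, prediction to fail for penalties such as $\ell_0$. Bereyhi et al. (2019) derived its multi-level corrections heuristically, and Stojnic (2023) developed related expressions from lifted random duality. Recently, Vilucchio et al. (2025) proved the replica symmetric formula for nonconvex models under a stability condition. Liu et al. (2026) studied nonconvex M-estimators using discontinuous proximal maps and a corrected Onsager term. We know of no earlier proof of the limit for general nonconvex penalties without such a stability condition, even when $\Phi_2=0$.

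Our tools come from spin glasses. They are the interpolation of Guerra (2003), the cavity scheme of Aizenman et al. (2003), and the ultrametricity theorem of Panchenko (2013a). The formula resembles the ground-state formula of Auffinger and Chen (2017), with a term of the type in Crisanti and Sommers (1992). However, least squares couples coefficients to residuals as in a bipartite model, and Guerra's error term then has no sign. For nonconvex spin glass models, Mourrat (2021) proved a one-sided bound and Chen and Mourrat (2025) represented the limit as a critical point. Chen et al. (2025) closed the gap for centered Ising spins through a convexity property of the spins.

We also match a one-sided bound with a cavity computation. The new ingredient is an exact identity for the squared loss (Lemma A.4). Its remainder is nonnegative and vanishes at the point selected by the cavity computation. Since the identity concerns only the loss, no convexity is needed from the penalty.

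## 3. Preliminaries

In this section, we first define the averaging operation used in the formula, and then state the assumptions on the model.

### 3.1. Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm and $\xi$ for a standard Gaussian vector. The positive constants $c,C$ do not depend on $n$ or $p$, and may change from line to line.

**Definition 3.1.** An *order parameter* $\pi$ consists of an integer $k\ge0$ and numbers
$$0\le s_0\le\dots\le s_k=S,\qquad 0<m_1<\dots<m_k .$$
Let $M$ be the continuous function on $[0,S]$ that vanishes on $[0,s_0]$ and has slope $m_l$ on $[s_{l-1},s_l]$. Put $\bar M=M(S)$. For a Lipschitz function $Y$ on $\mathbb R^d$, set $Y_k=Y$ and
$$Y_{l-1}(z)=-\frac1{m_l}\log\mathbb E\exp\big(-m_lY_l(z+\sqrt{s_l-s_{l-1}}\,\xi)\big),\qquad \mathcal E_\pi[Y]=\mathbb E\,Y_0(\sqrt{s_0}\,\xi).$$

The operation $\mathcal E_\pi$ is monotone and commutes with adding constants. It is additive over functions of disjoint sets of coordinates. Moreover,
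$$\mathcal E_\pi[Y+\langle a,\cdot\rangle]=\mathcal E_\pi[Y(\cdot-\bar Ma)]-\tfrac12\bar M\|a\|^2, \tag{3}$$
$$-\tfrac12\bar M\operatorname{Lip}(Y)^2\le \mathcal E_\pi[Y]-\mathbb E\,Y(\sqrt S\xi)\le0 . \tag{4}$$
Both follow level by level: (3) by completing the square, and (4) by Gaussian concentration and Jensen's inequality.

### 3.2. The nonconvex penalty and the signal

Fix $B>0$ and let $p\to\infty$. We assume the following.

- **(A1)** $n/p\to\delta\in(0,\infty)$. The entries of $X$ are i.i.d. $N(0,1/n)$. The noise $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $\sigma>0$.
- **(A2)** The signal $\beta^*\in[-B,B]^p$ is deterministic. For each $\ell$, the empirical distribution of its consecutive disjoint blocks of length $\ell$ converges weakly to some $\nu_\ell$.
- **(A3)** $\Phi_j(x)=\phi_j(x)+c_j\mathbf 1\{x\ne0\}$ for $j=1,2$, where $\phi_j\ge0$ is continuous and $c_j\ge0$.

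Assumption (A2) holds for almost every realization of a bounded stationary sequence, or of a sequence of bounded i.i.d. groups of fixed length. Assumption (A3) covers $\ell_1$, $\ell_q$, $\ell_0$, SCAD, MCP and capped $\ell_1$.

For $\gamma\in[-B,B]^\ell$ and $\lambda\in\mathbb R$, define
$$Y_{\gamma,\lambda}(z)=\min_{\beta\in[-B,B]^\ell}\Big\{\frac\lambda2\|\beta-\gamma\|^2-\langle z,\beta-\gamma\rangle+P(\beta)\Big\}. \tag{5}$$
For $\lambda>0$, this is fused denoising of the data $\gamma+z/\lambda$. No design matrix appears in it. The function $Y_{\gamma,\lambda}$ is concave and $2B$-Lipschitz in each coordinate.

**Lemma 3.2.** *Put $\psi(\gamma)=\mathcal E_\pi[Y_{\gamma,\lambda}]$. Then $\Psi(\pi,\lambda)=\lim_p\psi(\beta^*)/n$ exists. With $C$ independent of $\pi,\lambda,\ell$,*
$$|\psi(\gamma)-\psi(\gamma')|\le C(|\lambda|+\bar M)\|\gamma-\gamma'\|_1,\qquad \Big|\Psi(\pi,\lambda)-\frac1{\delta\ell}\int\psi\,d\nu_\ell\Big|\le\frac C\ell .$$

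*Proof.* The functions $Y_{\gamma,\lambda}$ and $Y_{\gamma',\lambda}+\langle\gamma-\gamma',\cdot\rangle$ differ by at most $2B|\lambda|\|\gamma-\gamma'\|_1$. Hence (3) gives the first bound.

Deleting every $\ell$th fusion term changes $Y_{\beta^*,\lambda}$ uniformly by at most $Cp/\ell$ and splits it into blocks. By additivity and (A2), every limit point of $\psi(\beta^*)/n$ is within $C/\ell$ of $(\delta\ell)^{-1}\int\psi\,d\nu_\ell$. Since $\ell$ is arbitrary, the limit exists. ∎

## 4. Main results

We give the limiting formula in Section 4.1, and compare it with the convex formula in Section 4.2.

### 4.1. The limiting formula

For $r\in[0,4B^2/\delta]$, define
$$\mathcal P(r;\pi,\lambda)=\Psi(\pi,\lambda)+\frac{(\bar M-\lambda)r-S}{2}+\frac12\inf_{\kappa>0}\Big\{\kappa(\sigma^2+r)+\int_0^S\frac{ds}{\kappa+M(s)}\Big\}, \tag{6}$$
$$\mathcal P(r)=\sup_{\pi,\lambda}\mathcal P(r;\pi,\lambda).$$
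Each function (6) is continuous in $r$. Thus $\mathcal P$ is lower semicontinuous and attains its minimum, which we denote by $\mathcal P_B^*$.

**Theorem 4.1.** *Assume (A1)–(A3), and let $\hat\beta$ be any global minimizer of $F$ over $[-B,B]^p$. Then, in probability,*
$$\frac1nF(\hat\beta)\to\mathcal P_B^*,\qquad \operatorname{dist}\Big(\frac1n\|\hat\beta-\beta^*\|^2,\ \arg\min\mathcal P\Big)\to0 .$$
*In particular, if $\mathcal P$ has a unique minimizer $r^*$, then $\|\hat\beta-\beta^*\|^2/p\to\delta r^*$ in probability.*

The proof has four parts:

1. Perturb the model slightly, so that the inner products of near-minimizers have a hierarchical structure.
2. Compute the cost of one observation on such a structure, and derive an identity for this cost.
3. Replace the observations by a linear random field, which gives the lower bound.
4. Add one block of variables together with its share of observations, which gives the matching upper bound.

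The next theorem removes the box for the optimal value.

**Theorem 4.2.** *Assume (A1)–(A3), and let $\Phi_1,\Phi_2$ be even and nondecreasing on $[0,\infty)$. Suppose that*
$$\delta>1\qquad\text{or}\qquad \frac{\sigma^2}2+\limsup_p\frac{P(\beta^*)}n<\sup_x\Phi_1(x). \tag{7}$$
*Then $n^{-1}\inf_{\mathbb R^p}F\to\lim_{B\to\infty}\mathcal P^*_B$ in probability.*

The second condition in (7) always holds when $\Phi_1$ is unbounded, as it is for $\ell_q$.

### 4.2. Comparison with the convex formula

An order parameter with $k=0$ is a single number $S$. Restricting (6) to this case gives
$$\mathcal P_0(r)=\sup_{S\ge0}\ \sup_\lambda\Big\{\Psi(S,\lambda)-\frac{\lambda r}2-\frac S2+\sqrt{S(\sigma^2+r)}\Big\}. \tag{8}$$
This is the formula of the convex theory, and it is also the replica symmetric prediction.

Let $r_1=\delta^{-1}\int(B+|x|)^2d\nu_1$, the largest limiting error that the box allows. We call $r$ *nondegenerate* if $0<r<r_1$ and the outer supremum in (8) is attained at some $S>0$.

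**Theorem 4.3.** *Assume (A1)–(A3), let $\tau>0$, and suppose that one of the following holds.*

*(a) $\Phi_1(x)=\tau|x|^q$ with $0<q<1$, and $\Phi_2$ is even and concave on $(0,\infty)$.*

*(b) $\Phi_2=0$, and $\Phi_1(x)$ is $\tau\mathbf 1\{x\neq0\}$ or $\tau\min(|x|,t_0)$ with $0<t_0<B$.*

*Then $\mathcal P(r)>\mathcal P_0(r)$ at every nondegenerate $r$. Consequently, if all minimizers of $\mathcal P_0$ are nondegenerate, then $\mathcal P^*_B>\min\mathcal P_0$.*

*Every $r\in(0,r_1)$ with $\sigma^2+r>r/\delta$ is nondegenerate. When $\delta\ge1$, this is the whole interval $(0,r_1)$.*

Thus the additional levels in Definition 3.1 cannot be dropped in general.

## 5. Special cases

**No fusion.** If $\Phi_2=0$, then $\Psi(\pi,\lambda)=\delta^{-1}\int\mathcal E_\pi[Y_{\gamma,\lambda}]\,d\nu_1(\gamma)$, and the recursion is one-dimensional. Theorem 4.1 then covers penalized best subset selection, bridge regression, SCAD and MCP on a box.

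**Normalized columns.** Xiu et al. (2019) scale the columns of $X$ to unit length. This changes $X$ by $o(1)$ in operator norm, and hence changes $F$ by $o(n)$ uniformly on the box, in probability. Theorem 4.1 therefore holds for that design too. It also applies to the FLASSO, so the errors of both estimators are located by deterministic functions of the form (6).

**Size of the fitted model.** Replace $\Phi_2$ by $t\Phi_2$. The optimal value is concave in $t$, and $\sum_i\Phi_2(\hat\beta_{i+1}-\hat\beta_i)$ is a supergradient. For all but countably many $t>0$, this sum divided by $n$ therefore converges in probability to $d\mathcal P_B^*/dt$. For the $\ell_0$ fusion penalty, this gives the limiting number of jumps per observation. The same argument applies to $\Phi_1$.

## 6. Conclusion and future work

We have determined the limiting optimal value of nonconvex fused regression under a proportional Gaussian design. On a box, we have also located the squared error of its global minimizers. For several standard penalties, the answer differs from the convex formula at its nondegenerate saddle points.

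Three questions remain. First, we have not shown that $\mathcal P$ has a unique minimizer, and we have not evaluated (6) numerically. Second, Theorem 4.2 gives only the value of the unconstrained problem, not its error. Third, our results concern global minimizers. It is open how close ADMM, or any polynomial-time method, can come to $\mathcal P_B^*$.

## Appendix. Proofs

### A.1. Tools

Put $\theta=(\sigma,(\beta-\beta^*)/\sqrt n)$ and $G=(\epsilon/\sigma,-\sqrt nX)$. The matrix $G$ is standard Gaussian. If $g_i$ are its rows and $w_i(\theta)=\langle g_i,\theta\rangle$, then
$$F=\tfrac12\sum_iw_i(\theta)^2+P .$$
In A.1–A.5, all vectors satisfy $\sigma^2\le\|\theta\|^2\le Q_+$, where $Q_+\geq\sigma^2+4B^2/\delta$ depends only on $\sigma,B,\delta$.

We use Gibbs measures on finite sets, with inverse temperature $b\geq 2$, partition function $Z$ and average $\langle\cdot\rangle$. Independent samples $\theta^1,\theta^2,\dots$ are called replicas. Their Gram array is $R^{jj'}=\langle\theta^j,\theta^{j'}\rangle$.

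**Adding a row.** An independent row raises a minimum by an amount between $0$ and $w(\hat\theta)^2/2$, where $\hat\theta$ is the old minimizer. By Jensen's inequality, it raises $-\log Z$ by an amount between $0$ and $b\langle w^2\rangle/2$. Both bounds have bounded second moments.

Hence adding $j$ rows changes these expectations by $O(j)$. By the Efron–Stein inequality, the rows contribute $O(n)$ to the variances. The same holds for a Poisson number of rows with mean at most $n$.

**Rounding.** Let $B/h$ be an integer, and let $U$ be uniform on $[0,1)$. The vector $\tilde\beta_i=h\lfloor\beta_i/h+U\rfloor$ lies in the box and has mean $\beta$. It preserves zeros and equalities between coordinates. Therefore
$$\|\tilde\beta-\beta\|_\infty\le h,\qquad P(\tilde\beta)\le P(\beta)+p\,\omega(h), \tag{9}$$
where $\omega(h)\to0$ as $h\to0$. Averaging over $U$ shows that restricting (5) to the grid raises it by at most $\ell(\omega(h)+|\lambda|h^2)$, uniformly in $z$.

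**Cascades.** Let $0=\zeta_0<\zeta_1<\dots<\zeta_{k+1}=1$. Let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the weights of the Ruelle probability cascade with parameters $\zeta_1,\dots,\zeta_k$. Write $\alpha\wedge\alpha'$ for the length of the common initial segment of two leaves. For two sampled leaves, it equals $l$ with probability $\zeta_{l+1}-\zeta_l$.

Given $0\le t_0\le\dots\le t_k$, attach independent standard Gaussian vectors to the vertices of the tree, and put
$$z_\alpha=\sqrt{t_0}\,\xi_\emptyset+\sum_{l=1}^k\sqrt{t_l-t_{l-1}}\,\xi_{\alpha|l}.$$
For $A_k$ Lipschitz or concave quadratic, define
$$A_{l-1}(z)=\zeta_l^{-1}\log\mathbb E\exp\big(\zeta_lA_l(z+\sqrt{t_l-t_{l-1}}\,\xi)\big).$$

Let $\mu$ put mass $\zeta_{l+1}-\zeta_l$ at $q_l$, where $0\le q_0\le\dots\le q_k\le Q$. The *cascade array* $(Q,\mu)$ has diagonal $Q$ and off-diagonal entries $q_{\alpha^j\wedge\alpha^{j'}}$. A Gaussian field with this covariance is $z_\alpha+\sqrt{Q-q_k}\,g$ with $t_l=q_l$, where each replica samples its own standard Gaussian $g$ together with $\alpha$.

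We use three known facts, all found in Panchenko (2013b).

- **(C1)** (Theorem 2.9 and its proof.) Given $\xi_\emptyset$, the variable $\log\sum_\alpha v_\alpha e^{A_k(z_\alpha)}-A_0(\sqrt{t_0}\,\xi_\emptyset)$ has mean zero. Its second moment is bounded in terms of $\zeta$ only, because it is a difference of two copies of the logarithm of a positive stable variable.
- **(C2)** (Theorem 4.4.) Sample leaves with weights proportional to $v_\alpha e^{A_k(z_\alpha)}$. The array $(\alpha^j\wedge\alpha^{j'})$ has the same law as without this tilt. Given the array, the partial sums of $z$ form a Markov chain that branches along the sampled tree. Its $l$th transition is the Gaussian one, reweighted by $\exp\zeta_l(A_l-A_{l-1})$.
- **(C3)** (Theorems 1.7, 2.13, 2.14, 2.16 and 2.17.) Let $(C^{jj'})$ be an exchangeable positive semidefinite array with unit diagonal. Suppose that it satisfies the Ghirlanda–Guerra identities
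$$j\,\mathbb E\big[f\,(C^{1,j+1})^d\big]=\mathbb Ef\;\mathbb E(C^{12})^d+\sum_{i=2}^j\mathbb E\big[f\,(C^{1i})^d\big]$$
for all $j\geq2$, $d\ge1$ and bounded functions $f$ of the first $j$ replicas. Then the law $\mu$ of $C^{12}$ is supported on $[0,1]$. Moreover, the array is the limit in law of the cascade arrays $(1,\mu_i)$, for any finitely supported $\mu_i\to\mu$ on $[0,1]$.

The next two lemmas adapt standard arguments from Sections 1.3 and 3.2 of that book.

Let $\Gamma_d$, $d\ge1$, be independent centered Gaussian fields with covariances $\big(\langle\theta,\theta'\rangle/(\|\theta\|\|\theta'\|)\big)^d$. For $x=(x_d)_{d\ge0}$, add to the Gibbs exponent the perturbation
$$H_x(\theta)=n^{2/3}x_0\|\theta\|^2+n^{1/3}\sum_{d\ge1}2^{-d}x_d\Gamma_d(\theta).$$
For bounded $x$, it changes $\mathbb E\log Z$ by $O(n^{2/3})$. Let $\mathbb E_x$ denote the average over i.i.d. uniform $x_d\in[1,2]$.

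**Lemma A.1.** *Suppose that $\operatorname{Var}\log Z\le Cn$ whenever all $x_d\in[0,3]$. Let $D_n(x)$ be uniformly bounded. Then there are a subsequence and points $x^{(n)}$ such that*
$$\lim D_n(x^{(n)})\le\liminf\mathbb E_xD_n ,$$
*and the Gram array at $x^{(n)}$ has the same limit in law as some cascade arrays $(Q,\mu_i)$ with $\mu_i\to\mu$.*

*Proof.* Let $T$ be the coefficient of $x_d$ in $H_x$. View $\varphi=\log Z$ as a convex function of $x_d$. We have $|\mathbb E\varphi'|\le Cn^{2/3}$, by Gaussian integration by parts when $d\geq1$. Hence
$$\int_1^2\mathbb E\langle(T-\langle T\rangle)^2\rangle\,dx_d=\int_1^2\mathbb E\varphi''\,dx_d\le Cn^{2/3}.$$
For $0<u\le1$, convexity gives
$$\mathbb E|\varphi'-\mathbb E\varphi'|\le\mathbb E\varphi'(x_d+u)-\mathbb E\varphi'(x_d-u)+C\sqrt n/u .$$
Integrate over $x_d$ and take $u=n^{-1/12}$. Together, the two estimates give $\mathbb E_x\mathbb E\langle|T-\mathbb E\langle T\rangle|\rangle\le Cn^{7/12}$.

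For $d=0$, this says that $\|\theta\|^2$ concentrates. For $d\ge1$, integrate by parts in $\mathbb E\langle fT(\theta^1)\rangle-\mathbb E\langle f\rangle\mathbb E\langle T\rangle$. This gives the identities in (C3) for the normalized Gram array, with an error whose $\mathbb E_x$-average is $O(n^{-1/12})$.

It suffices to treat the countably many monomials $f$. All these errors tend to zero on sets of $x$ whose probability tends to one. In these sets, choose $x^{(n)}$ with $D_n(x^{(n)})\le\mathbb E_xD_n+o(1)$. Pass to a subsequence and apply (C3). ∎

**Lemma A.2.** *Consider a sequence of random probability measures with a finite-dimensional observable $O$. Suppose that the array $(R^{jj'},O^j)$ converges in law. Let $f>0$ be continuous, with $\langle f(O)^2\rangle$ tight. Then $\log\langle f(O)\rangle$ converges in law, and so does the array under the measure tilted by $f(O)$. Both limits depend only on the limit of the original array.*

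*Proof.* Consider $\langle f(O)\rangle$ and $\langle\chi\, f(O^1)\cdots f(O^j)\rangle$, where $\chi$ is a bounded continuous function of the array of $j$ replicas. Replace them by empirical means over $J$ disjoint groups of replicas. By the conditional Chebyshev inequality, the errors tend to zero in probability as $J\to\infty$, uniformly along the sequence.

Since $O^1$ is tight, $\langle f(O)\rangle$ is bounded away from zero in probability. The empirical means are continuous functions of the array, so the claims follow. ∎

### A.2. The cost of one observation

Fix a cascade array $(Q,\mu)$. Put $m_l=b\zeta_l$, so that $m_0=0$ and $m_{k+1}=b$. Put $q_{k+1}=Q$, and define
$$L(t)=1+b\int_t^Q\mu([0,u])\,du,\qquad s_\mu(t)=\int_0^t\frac{du}{L(u)^2}. \tag{10}$$
The numbers $L_l=L(q_l)$ satisfy $L_{k+1}=1$ and $L_{l-1}=L_l+m_l(q_l-q_{l-1})$. Let
$$V=\frac{q_0}{2L_0}+\frac12\sum_{l=1}^{k+1}\frac1{m_l}\log\frac{L_{l-1}}{L_l}.$$

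**Lemma A.3.** *Let $w=(w_1,\dots,w_\rho)$ consist of independent Gaussian fields on the cascade array $(Q,\mu)$. Then*
$$\mathbb E\log\langle e^{-b\|w\|^2/2}\rangle=-b\rho V .$$
*Under the tilted measure, given the array $R$, the $\rho$ fields are independent and $\mathbb E[w_i^jw_i^{j'}\mid R]=s_\mu(R^{jj'})$. This includes $j=j'$.*

*Proof.* Treat the replica's own Gaussian variable as level $k+1$. For one field, Gaussian integration gives
$$A_l(u)=-\frac{bu^2}{2L_l}-\frac b2\sum_{j>l}\frac1{m_j}\log\frac{L_{j-1}}{L_j}.$$
These functions add over the fields. Thus (C1) gives the first claim, and the transitions in (C2) factorize.

Given $u_{l-1}$, the tilted partial sum $u_l$ is Gaussian. Its mean is $u_{l-1}L_l/L_{l-1}$ and its variance is $(q_l-q_{l-1})L_l/L_{l-1}$. Hence $u_l/L_l$ is a centered martingale that ends at $w_i$. Its initial variance is $q_0/L_0^2=s_\mu(q_0)$, and its increments have variances
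$$\frac{q_l-q_{l-1}}{L_{l-1}L_l}=s_\mu(q_l)-s_\mu(q_{l-1}). \tag{11}$$
Two replicas share exactly the increments up to their branching level. ∎

Now take any $0\le s_0\le\dots\le s_k=S$. With $m_1,\dots,m_k$, these numbers form an order parameter. Put
$$T(\kappa)=\int_0^S\frac{ds}{\kappa+M(s)}-S,\qquad J(Q)=\frac12\inf_{\kappa>0}\{T(\kappa)+(\kappa+\bar M)Q\}.$$
The function $J$ is continuous and nondecreasing on $(0,\infty)$, and
$$\mathcal P(r;\pi,\lambda)=\Psi(\pi,\lambda)-\tfrac12\lambda r-\tfrac12\sigma^2\bar M+J(\sigma^2+r). \tag{12}$$
Let $e(u)=u-1-\log u\ge0$.

**Lemma A.4.** *With $\kappa_l=1/L_0+M(s_l)$,*
$$2V+bSQ-\sum_{l=0}^k(m_{l+1}-m_l)s_lq_l=T(\kappa_0)+\kappa_kQ+\frac{e(\kappa_k)}b+\sum_{l=1}^k\Big(\frac1{m_l}-\frac1{m_{l+1}}\Big)e(\kappa_lL_l).$$
*In particular, the left side is at least $2J(Q)$.*

*Proof.* Downward induction gives
$$bQ-\sum_{j=l}^k(m_{j+1}-m_j)q_j=L_l-1+m_lq_l .$$
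Also $s_l-s_{l-1}=(\kappa_l-\kappa_{l-1})/m_l$. Summation by parts therefore yields
$$bSQ-\sum_{l=0}^k(m_{l+1}-m_l)s_lq_l=\frac{s_0}{\kappa_0}-S+\sum_{l=1}^k(\kappa_l-\kappa_{l-1})\Big(\frac{L_l}{m_l}+q_l\Big).$$
Put $u_l=\kappa_lL_l$, so that $u_0=1$. Since $q_l-q_{l-1}=(L_{l-1}-L_l)/m_l$, a second summation by parts gives
$$\kappa_0q_0+\sum_{l=1}^k(\kappa_l-\kappa_{l-1})\Big(\frac{L_l}{m_l}+q_l\Big)=\kappa_kq_k+\sum_{l=1}^k\frac{u_l-u_{l-1}}{m_l}.$$
Next, use $\kappa_kq_k=\kappa_kQ+(\kappa_k-u_k)/b$, $\log L_l=\log u_l-\log\kappa_l$, and
$$T(\kappa_0)=\frac{s_0}{\kappa_0}-S+\sum_{l=1}^k\frac1{m_l}\log\frac{\kappa_l}{\kappa_{l-1}}. \tag{13}$$
The left side of the identity becomes
$$T(\kappa_0)+\kappa_kQ+\sum_{l=1}^k\frac{e(u_l)-e(u_{l-1})}{m_l}+\frac{e(\kappa_k)-e(u_k)}b .$$
Since $e(u_0)=0$ and $m_{k+1}=b$, this equals the right side. ∎

### A.3. The lower bound

**Proposition A.5.** *Let $\mathcal S_\eta$ be the set of $\beta\in[-B,B]^p$ with $|\|\beta-\beta^*\|^2/n-r|\le\eta$. For all $r,\pi,\lambda$,*
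$$\lim_{\eta\downarrow0}\ \liminf_p\frac1n\mathbb E\min_{\mathcal S_\eta}F\ge\mathcal P(r;\pi,\lambda).$$

*Proof.* Take $\eta<\sigma^2$. Let $\mathcal T$ be the set of points of $\mathcal S_\eta$ on the grid of mesh $h$. A minimum over an empty set is $+\infty$, so we may assume that $\mathcal T$ is nonempty.

Fix $b$ larger than every $m_l$. Take the cascade with $\zeta_l=m_l/b$, and a field $z_\alpha\in\mathbb R^{p+1}$ with $t_l=s_l$. Let $N_t$ be Poisson with mean $nt$. For $t\in[0,1]$, define
$$Z_t=\sum_\alpha v_\alpha\sum_{\beta\in\mathcal T}\exp\Big(-bP(\beta)-\frac b2\sum_{i\le N_t}w_i(\theta)^2+b\sqrt{n(1-t)}\,\langle z_\alpha,\theta\rangle+H_x(\theta)\Big).$$

We first check that $\operatorname{Var}\log Z_t\le Cn$. The rows contribute $O(n)$. The perturbation contributes $O(n^{2/3})$, by the Gaussian Poincaré inequality. The pair $(v,z)$ contributes $O(n)$ by (C1), because $A_0$ is $O(\sqrt n)$-Lipschitz. The Efron–Stein inequality adds these three contributions.

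Let $\varphi(t)=-(bn)^{-1}\mathbb E\log Z_t$, and let $w$ be a fresh row. Differentiate the Poisson law and apply Gaussian integration by parts. This gives
$$\varphi'(t)=-\frac1b\mathbb E\log\langle e^{-bw^2/2}\rangle_t+\frac b2\,\mathbb E\big\langle SR^{11}-s_{\alpha^1\wedge\alpha^2}R^{12}\big\rangle_t , \tag{14}$$
which is uniformly bounded.

By (C2), $\alpha^1\wedge\alpha^2$ equals $l$ with probability $\zeta_{l+1}-\zeta_l$ for every $t$. Let $s(u)=s_l$ on $[\zeta_l,\zeta_{l+1})$, and let $q^{(n)}$ be the quantile function of $R^{12}$. The rearrangement inequality gives
$$\mathbb E\langle s_{\alpha^1\wedge\alpha^2}R^{12}\rangle_t\le\int_0^1s(u)\,q^{(n)}(u)\,du. \tag{15}$$

Fix $t\in(0,1)$. Apply Lemma A.1 to the $\theta$-marginal of the Gibbs measure, with $D_n=\varphi'(t)$. We obtain cascade arrays $(Q,\mu_i)$ with $Q\ge\sigma^2+r-\eta$.

The logarithm in (14) is bounded in $L^2$. By Lemmas A.2 and A.3, the first term of (14) therefore tends to $\lim_iV(Q,\mu_i)$. The right side of (15) has the same limit as the corresponding integrals for $\mu_i$.

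For each $i$, refine the two partitions of $[0,1]$ so that $s$ and the quantile function of $\mu_i$ have common breakpoints. This only repeats some values $s_l$ or $q_l$, and changes neither $V$ nor $J$. Lemma A.4 now gives
$$\liminf_p\mathbb E_x\varphi'(t)\ge J(\sigma^2+r-\eta).$$
By Fatou's lemma, the same bound holds for $\mathbb E_x[\varphi(1)-\varphi(0)]$.

At $t=1$, we have $\varphi(1)\le n^{-1}\mathbb E\min_{\mathcal T}F+o(1)$. At $t=0$, write $z=(z^0,z')\in\mathbb R\times\mathbb R^p$. On $\mathcal T$,
$$P(\beta)-\sqrt n\langle z,\theta\rangle\ge Y_{\beta^*,\lambda}(z')-\sqrt n\,\sigma z^0-\frac n2(\lambda r+|\lambda|\eta).$$
Since $\log|\mathcal T|\le C_hn$, (C1) and (3) give
$$\varphi(0)\ge\Psi(\pi,\lambda)-\tfrac12\sigma^2\bar M-\tfrac12(\lambda r+|\lambda|\eta)-C_h/b-o(1).$$

Combine these bounds and let $b\to\infty$. For small $h$, rounding maps $\mathcal S_{\eta/2}$ into $\mathcal T$. By (9), it raises $F$ by at most $Ch\|G\|_{\rm op}^2+p\,\omega(h)$, and $\mathbb E\|G\|_{\rm op}^2\le Cn$. Let $h\to0$, then $\eta\to0$, and use (12). ∎

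### A.4. The upper bound

**Proposition A.6.** *For every $r\in[0,4B^2/\delta]$,*
$$\limsup_p\ n^{-1}\,\mathbb E\min_{[-B,B]^p}F\le\mathcal P(r).$$

*Proof.* **Step 1. Reduction to identical blocks.** Fix $\ell$, a mesh $h$ and a small $\eta>0$. Choose $\gamma_1,\dots,\gamma_D\in[-B,B]^\ell$ whose empirical law is within $\eta$ of $\nu_\ell$ in quadratic Wasserstein distance. Take $D$ so large that some integer $\rho\ge2$ satisfies $|\rho/(D\ell)-\delta|\le\eta$. Put $N=\lfloor p/(D\ell)\rfloor$ and $\gamma=(\gamma_1,\dots,\gamma_D)$.

Delete every $\ell$th fusion term, and set the $O(1)$ leftover coordinates equal to those of $\beta^*$. The blocks can now be permuted. By (A2), for large $p$, some permutation brings the signal within $2\eta\sqrt p$ of $N$ copies of $\gamma$. Replace the signal by these copies. Also replace $n$ by $N\rho$, both as the number of rows and in the scaling of $\theta$.

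By the row bound of A.1 and $\mathbb E\|G\|_{\rm op}^2\le Cn$, these operations change $n^{-1}\mathbb E\min F$ by at most $C(\eta+1/\ell)+o(1)$. Finally, restrict $\beta$ to the grid, which can only raise the minimum.

The resulting problem has the following form. Let $\mathcal A$ be the finite set of vectors $a=(\sigma,(\beta-\gamma)/\sqrt\rho)$, where $\beta$ runs over the grid in $[-B,B]^{D\ell}$. Let $u(a)$ be the sum of the penalties of the $D$ blocks of $\beta$. With $n=N\rho$, we minimize
$$\sum_{j=1}^Nu(a_j)+\frac12\sum_{i=1}^nw_i(\theta)^2,\qquad \theta=(a_1,\dots,a_N)/\sqrt N,\quad a_j\in\mathcal A .$$
The $N$ constant coordinates together reproduce the noise in law.

Put $Q_0=\sigma^2+r$ and fix $K\geq1$. Add the nonnegative term $n\,\Theta(\|\theta\|^2)$, where $\Theta(Q)=K(Q-Q_0)^2$. Let $Z_N$ be the partition function of this objective, with the perturbation $H_x$. Put $D_N(x)=\mathbb E\log Z_{N+1}-\mathbb E\log Z_N$. There are $|\mathcal A|^N$ configurations, so telescoping gives
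$$\limsup_N\frac1n\mathbb E\min\le-\frac1{b\rho}\liminf_N\mathbb E_xD_N+\frac{\log|\mathcal A|}{b\rho}. \tag{16}$$

**Step 2. Splitting the increment.** We first add $\rho$ rows and then one block. The rows contribute
$$\mathbb E\log\langle e^{-b\|w\|^2/2}\rangle,\qquad w=(w_{n+1},\dots,w_{n+\rho}). \tag{17}$$
Let $\langle\cdot\rangle'$ be the measure after they are added. Put $n'=n+\rho$, and let $G$ now contain all $n'$ rows. Define the residual Gram array
$$W^{jj'}=\langle G\theta^j,G\theta^{j'}\rangle/n' .$$

Adding a block $a$ replaces $\theta$ by $(\sqrt N\theta,a)/\sqrt{N+1}$, and appends independent columns $G'$ to $G$. The loss increases by exactly
$$-\frac\rho2W^{11}-\sqrt\rho\,\langle z(\theta),a\rangle+\frac{\|G'a\|^2}{2(N+1)},\qquad z(\theta)=-\sqrt{\frac N{(N+1)n'}}\;G'^TG\theta .$$
Given $G$, the coordinates of $z$ are independent Gaussian fields with covariance $\frac N{N+1}W$. The last term of the increase tends to $\rho\|a\|^2/2$ in $L^1$, uniformly in $a$.

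The term involving $\Theta$ increases by
$$\rho\big[\Theta(R^{11})+\Theta'(R^{11})(\|a\|^2-R^{11})\big]+O(1/N).$$
The mean and the covariance of $H_x$ change by $O(N^{-1/3})$. By Gaussian interpolation, this alters $\mathbb E\log Z$ by $o(1)$.

Hence $D_N$ is the sum of (17) and $\mathbb E\log\langle f\rangle'+o(1)$, where
$$f=\sum_{a\in\mathcal A}\exp\Big(-b\Big[u(a)-\sqrt\rho\langle z,a\rangle+\frac\rho2(\|a\|^2-W^{11})+\rho\Theta(R^{11})+\rho\Theta'(R^{11})(\|a\|^2-R^{11})\Big]\Big).$$

We have $|\log f|\le C(1+\|z\|+W^{11})$ and $W^{11}\le C\|G\|_{\rm op}^2/n$. Condition on $G$ and apply Jensen's inequality. It follows that $\langle f^2\rangle'$ is tight and that $\log\langle f\rangle'$ is bounded in $L^2$. In particular, $D_N$ is uniformly bounded.

Apply Lemma A.1 to $\langle\cdot\rangle$ and $D_N$, and let $(Q,\mu_i)$, $\mu_i\to\mu$, be the resulting cascade arrays. By Lemmas A.2 and A.3, (17) tends to $-b\rho\lim_iV(Q,\mu_i)$. By Lemma A.2 and (C2), the array $R$ has the same limit under $\langle\cdot\rangle'$ as under $\langle\cdot\rangle$.

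**Step 3. The residual Gram array.** Formula (10) defines $s_\mu$ for any law on $[0,Q]$, and $s_{\mu_i}\to s_\mu$ uniformly. Extend these functions by constants outside $[0,Q]$. We claim that
$$\mathbb E\big\langle(W^{jj'}-s_\mu(R^{jj'}))^2\big\rangle'\to0\quad\text{for all }j,j'. \tag{18}$$

The tilt in (17) decreases in $\|w\|$. Hence $\langle\|w\|^d\rangle'\le\langle\|w\|^d\rangle$ for every $d\geq1$, and the new rows have bounded moments of all orders. All $n'$ rows are exchangeable under $\mathbb E\langle\cdot\rangle'$. The left side of (18) therefore equals
$$\mathbb E\Big\langle\prod_{t=n+1}^{n+2}\big(w_t^jw_t^{j'}-s_\mu(R^{jj'})\big)\Big\rangle'+O(1/n).$$
By Lemma A.2 and the moment bounds, this has the same limit as the corresponding expression on the cascades $(Q,\mu_i)$. By Lemma A.3, that expression is $\mathbb E\big(s_{\mu_i}(R^{jj'})-s_\mu(R^{jj'})\big)^2$, which tends to zero. This proves (18).

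Apply Lemma A.2 with $O=(R^{11},W^{11},z)$. The limit of $\mathbb E\log\langle f\rangle'$ can then be computed on the cascades $(Q,\mu_i)$, with $W=s_{\mu_i}(R)$.

**Step 4. Evaluation on a cascade.** Fix $i$, use the notation of A.2 for $(Q,\mu_i)$, and put $s_l=s_{\mu_i}(q_l)$ for $0\le l\le k+1$. Let $\pi$ be the order parameter formed by $s_0,\dots,s_k$ and $m_1,\dots,m_k$.

By (11), $m_l(s_l-s_{l-1})=1/L_l-1/L_{l-1}$. Hence
$$\kappa_l=1/L_l,\qquad b(s_{k+1}-S)=1-\kappa_k,\qquad \bar M\le1,\qquad S\le Q_+ .$$
In particular, the last sum in Lemma A.4 vanishes.

On the cascade, $R^{11}=Q$, $W^{11}=s_{k+1}$ and $z=z_\alpha+\sqrt{s_{k+1}-S}\,g$. Averaging over $g$ multiplies the term of $f$ indexed by $a$ by $\exp(b\rho(1-\kappa_k)\|a\|^2/2)$. The coefficient of $\rho\|a\|^2/2$ inside the square bracket thus becomes
$$\lambda=\kappa_k+2\Theta'(Q),\qquad |\lambda|\le1+4KQ_+ .$$
Bound the sum over $a$ from below by its largest term. Then (C1) and (3) give
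$$-\frac1{b\rho}\mathbb E\log\langle f\rangle\le\Psi^{\mathcal A}+\frac{\sigma^2}2(\lambda-\bar M)-\frac{s_{k+1}}2+\Theta(Q)-Q\Theta'(Q).$$
Here $\Psi^{\mathcal A}=\rho^{-1}\sum_{j=1}^D\mathcal E_\pi[Y^h_{\gamma_j,\lambda}]$, where $Y^h$ is (5) restricted to the grid.

Put $T_b(\kappa)=T(\kappa)+e(\kappa+\bar M)/b$. By (13) and the definition of $V$, we have $2V-s_{k+1}=T_b(\kappa_0)$. Also $\Theta(Q)+\Theta'(Q)(Q_0-Q)=-K(Q-Q_0)^2$. Thus the cascade value of $-D_N/(b\rho)$ is at most
$$\Psi^{\mathcal A}-\frac{\lambda r}2-\frac{\sigma^2\bar M}2+\frac12\big[T_b(\kappa_0)+\kappa_kQ_0\big]-K(Q-Q_0)^2. \tag{19}$$

The function $T_b$ is convex. By (11),
$$T_b'(\kappa_0)=-s_0L_0^2-\sum_{l=1}^k(s_l-s_{l-1})L_{l-1}L_l-\frac{L_k-1}b=-Q .$$
Consequently, for every $\kappa>0$,
$$T_b(\kappa_0)+\kappa_kQ_0\le T_b(\kappa)+(\kappa+\bar M)Q_0+(\kappa-\kappa_0)(Q-Q_0). \tag{20}$$

The expression minimized in $J(Q_0)$ is nondecreasing for $\kappa\ge\sqrt{S/Q_0}$. So there is a point of $(0,\sqrt{Q_+}/\sigma]$ at which it is within $1/b$ of its infimum. Let $\kappa$ be this point plus $1/b$. Since $T$ is nonincreasing and $1/b\le\kappa+\bar M\le C$,
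$$T_b(\kappa)+(\kappa+\bar M)Q_0\le2J(Q_0)+\frac{C\log b}b .$$
Since $|\kappa-\kappa_0|\le C$, we also have
$$\tfrac12(\kappa-\kappa_0)(Q-Q_0)-K(Q-Q_0)^2\le C/K .$$
These constants depend only on $\sigma$ and $Q_+$.

Finally, use Lemma 3.2, (4) and the rounding bound, together with the bounds on $S$, $\bar M$ and $\lambda$. They give
$$\Psi^{\mathcal A}\le\Psi(\pi,\lambda)+C/\ell+C_K(\eta+\omega(h)+h^2).$$
By (12) and (20), the quantity (19) is therefore at most
$$\mathcal P(r)+\frac CK+\frac C\ell+C_K(\eta+\omega(h)+h^2)+\frac{C\log b}b,$$
uniformly in $i$. Insert this into (16). Let $b\to\infty$, then $\eta,h\to0$, and then $\ell,K\to\infty$. ∎

### A.5. Proof of Theorem 4.1

The minimum of $F$ over any fixed nonempty closed subset of the box has variance $O(n)$. The two propositions therefore also hold in probability.

Let $\mathcal C\subset[0,4B^2/\delta]$ be compact, and let $v<\min_{\mathcal C}\mathcal P$. For each $r\in\mathcal C$, choose $(\pi,\lambda)$ with $\mathcal P(r;\pi,\lambda)>v$. By Proposition A.5, there is a neighborhood of $r$ such that, with probability tending to one, $F(\beta)/n>v$ whenever $\|\beta-\beta^*\|^2/n$ lies in it. Finitely many such neighborhoods cover $\mathcal C$.

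Take $\mathcal C$ to be the whole interval and use Proposition A.6. This proves the first claim. The limit is finite because $0\le\min F\le F(\beta^*)$.

For the second claim, let $\mathcal C$ consist of the points at distance at least $\eta$ from $\arg\min\mathcal P$. Then $\min_{\mathcal C}\mathcal P>\mathcal P_B^*$, so we may take $v>\mathcal P_B^*$. ∎

### A.6. Proof of Theorem 4.2

By Theorem 4.1, $\mathcal P_B^*$ is nonincreasing in $B$, and its limit is an asymptotic upper bound. We prove the lower bound. All events below have probability tending to one.

**Step 1. A norm bound.** We show that $F(\beta)\le F(\beta^*)$ implies $\|\beta-\beta^*\|\le C_1\sqrt n$. Such a $\beta$ satisfies $\|X\beta\|\le C\sqrt n$. If $\delta>1$, the smallest singular value of $X$ is bounded below, and the claim follows.

Otherwise, (7) gives $t_1,c>0$ such that at most $(1-c)n$ coordinates of $\beta$ exceed $t_1$ in absolute value. The other coordinates form a vector of norm $O(\sqrt n)$.

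The unit vectors with at most $(1-c)n$ nonzero entries have a $u$-net of size at most $2^p(3/u)^{(1-c)n}$. For each fixed unit vector $v$, $\mathbb P(\|Xv\|\le Cu)\le(C'u)^n$. For small $u$, a union bound and the bound on $\|X\|_{\rm op}$ show that $\|Xv\|\ge c'\|v\|$ on all these sparse vectors. The claim follows.

**Step 2. Large coordinates act as extra noise.** Take $B$ large. Write such a $\beta$ as $\bar\beta+d$, where $\bar\beta$ is its coordinatewise truncation to $[-B,B]$. Then $P(\bar\beta)\le P(\beta)$, $\|d\|\le C_1\sqrt n$, and $d$ has at most $Cp/B^2$ nonzero entries.

For fixed $d$, let $F_d$ be the minimum of $\frac12\|y-X(\bar\beta+d)\|^2+P(\bar\beta)$ over all $\bar\beta\in[-B,B]^p$ satisfying
$$\bar\beta_i=B\operatorname{sgn}d_i\ \text{ whenever }d_i\ne0,\qquad \|\bar\beta+d-\beta^*\|\le(C_1+1)\sqrt n .$$
We discard those $d$ for which this set is empty.

On this set, $2\langle d,\bar\beta-\beta^*\rangle+\|d\|^2$ is a nonnegative constant of size $O(n)$. Write it as $n(\sigma'^2-\sigma^2)$. Comparing covariances shows that the residual process has the law of the residual process of the box problem with noise level $\sigma'\ge\sigma$.

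By (6), $\mathcal P^*_B$ is nondecreasing in $\sigma$. The normalized expected minimum is equicontinuous in $\sigma'$ on bounded intervals. Hence $\mathbb EF_d\ge n(\mathcal P_B^*-o(1))$, uniformly in $d$.

The variable $\sqrt{F_d}$ is a Lipschitz function of $G$, with a constant independent of $B$. For fixed $t\in(0,1)$, Gaussian concentration gives
$$\mathbb P\big(F_d\le n(\mathcal P_B^*-t)\big)\le e^{-ct^2n}$$
for large $n$, with $c$ independent of $B$.

The possible vectors $d$ have a $t\sqrt n$-net that respects supports and signs. Its size is at most $e^{\varepsilon_Bn}$, where $\varepsilon_B\to0$ as $B\to\infty$ for fixed $t$. Moving $d$ to the net changes the loss by at most $Ctn$. For large $B$, a union bound thus gives $\inf F\ge n(\mathcal P_B^*-Ct)$. Since $t$ is arbitrary, the theorem follows. ∎

### A.7. Proof of Theorem 4.3

**Step 1. A forbidden interval.** For each $\lambda_0>0$, there is a nonempty open interval $I\subset(0,B)$ with the following property. If $|\lambda|\le\lambda_0$, then no minimizer in (5) has a coordinate in $I$.

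In case (a), take a maximal run of coordinates with common value $t\in(0,B)$, and shift it slightly in both directions. The fusion terms at its ends are locally concave. Minimality therefore requires $\lambda\ge\tau q(1-q)t^{q-2}$, which fails for small $t$.

For $\ell_0$, a minimizer $t\in(0,B)$ is a stationary point of the quadratic part. Comparison with $0$ gives $\lambda t^2/2\ge\tau$, which also fails for small $t$.

For capped $\ell_1$, let $|t-t_0|<u/2$. The second difference of the objective at $t$ with step $u$ is at most $\lambda_0u^2-\tau u/2$. This is negative for small $u$.

**Step 2. One additional level.** Let $r$ be nondegenerate, with maximizer $S>0$ in (8). For $0\le\eta\le\min(S/2,1)$, let $\pi_\eta$ have $k=1$, $s_0=S-\eta$, $s_1=S$ and $m_1=1$. Put
$$G_p(\eta)=\max_\lambda\big\{n^{-1}\mathcal E_{\pi_\eta}[Y_{\beta^*,\lambda}]-\lambda r/2\big\}.$$
At $\lambda=0$, the expression is bounded below by (4). Test (5) at $\beta^*$ and at a farthest corner of the box. Since $0<r<r_1$, the expression is at most $C-c|\lambda|$. Hence the maximizers satisfy $|\lambda|\le\lambda_0$, uniformly in $\eta$ and large $p$.

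Let $\Delta(z)=-\nabla Y_{\beta^*,\lambda}(z)$. For almost every $z$, this is the value of $\beta-\beta^*$ at the unique minimizer in (5). Let $x\sim N(0,(S-\eta)I)$. Given $x$, let $\langle\cdot\rangle$ be the law of $z$ with density proportional to
$$\exp\big(-\|z-x\|^2/(2\eta)-Y_{\beta^*,\lambda}(z)\big).$$
Direct differentiation and the heat equation give
$$\partial_\lambda\mathcal E_{\pi_\eta}[Y_{\beta^*,\lambda}]=\tfrac12\mathbb E\langle\|\Delta\|^2\rangle,\qquad \partial_\eta\mathcal E_{\pi_\eta}[Y_{\beta^*,\lambda}]=-\tfrac12\mathbb E\|\langle\Delta\rangle\|^2 .$$
At a maximizing $\lambda$, we thus have $\mathbb E\langle\|\Delta\|^2\rangle=nr$. The function $G_p$ is Lipschitz, and almost everywhere
$$G_p'(\eta)=-\frac r2+\frac1{2n}\sum_{i=1}^p\mathbb E\big\langle(\Delta_i-\langle\Delta_i\rangle)^2\big\rangle. \tag{21}$$

**Step 3. Each variance in (21) is at least $c\sqrt\eta$.** Fix the other coordinates $z_{-i}$. By concavity, $\Delta_i$ is nondecreasing in $z_i$. For large $|z_i|$, comparison with $\beta_i=\pm B$ shows on which side of $I$ the minimizer lies. By Step 1, $\Delta_i$ therefore jumps by at least the length of $I$ at a point $t(z_{-i})$ with $|t(z_{-i})|\le C$.

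The function $Y_{\beta^*,\lambda}$ is $2B$-Lipschitz in $z_i$. If $|x_i-t(z_{-i})|\le\sqrt\eta$, both sides of the jump thus have conditional probability at least $c$. The conditional variance of $\Delta_i$ given $z_{-i}$ is then at least $c$.

The same Lipschitz bound controls the marginal density of $z_{-i}$. Replacing $x_i$ by $0$ changes it by a factor between $e^{-4B|x_i|}$ and $e^{4B|x_i|}$. On $|x_i|\le C+1$, the joint law of $(x_i,z_{-i})$ therefore dominates a constant multiple of a product law with $x_i\sim N(0,S-\eta)$.

Hence the event $|x_i-t(z_{-i})|\le\sqrt\eta$ has probability at least $c\sqrt\eta$. This proves the bound.

**Step 4. Conclusion.** Integrating (21) gives
$$G_p(\eta)\ge G_p(0)-r\eta/2+c\eta^{3/2}.$$
The maximized expressions are uniformly Lipschitz in $\lambda$, and the maximizers are bounded. So this inequality passes to the limit $p\to\infty$.

Put $Q=\sigma^2+r$. For $\pi_\eta$ we have $\bar M=\eta$, and
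$$\inf_{\kappa>0}\Big\{\kappa Q+\int_0^S\frac{ds}{\kappa+M(s)}\Big\}\ge\inf_{\kappa>0}\Big\{\kappa Q+\frac{S-\eta}\kappa+\frac\eta{\kappa+\eta}\Big\}\ge2\sqrt{SQ}-C\eta^2 .$$
In the last step, the term $(S-\eta)/\kappa$ excludes small $\kappa$, and $\eta/\kappa-\eta/(\kappa+\eta)\le\eta^2/\kappa^2$.

The terms linear in $\eta$ cancel in (6). Therefore
$$\mathcal P(r)\ge\mathcal P_0(r)+c\eta^{3/2}-C\eta^2>\mathcal P_0(r)$$
for small $\eta>0$.

If $\mathcal P^*_B=\min\mathcal P_0$, then a minimizer of $\mathcal P$ also minimizes $\mathcal P_0$, and the two functions agree there. That point cannot be nondegenerate. This proves the second claim.

For the last claim, fix $r\in(0,r_1)$ and put $g(S)=\sup_\lambda\{\Psi(S,\lambda)-\lambda r/2\}$. This function is finite and continuous, and $g(S)\le g(0)$ by Jensen's inequality.

For $t>0$, the inequality $\langle z,\Delta\rangle\le t\|\Delta\|^2/2+\|z\|^2/(2t)$ gives
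$$\Psi(S,\lambda+t)\ge\Psi(0,\lambda)-S/(2t\delta).$$
Optimizing over $t$ yields $g(S)\ge g(0)-\sqrt{Sr/\delta}$. If $\sigma^2+r>r/\delta$, then $g(S)-S/2+\sqrt{S(\sigma^2+r)}$ exceeds $g(0)$ for small $S>0$. It tends to $-\infty$ as $S\to\infty$, so its maximum is attained at some $S>0$. ∎

## References

Aizenman, M., Sims, R., Starr, S.L., 2003. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. Phys. Rev. B 68, 214403.

Auffinger, A., Chen, W.-K., 2017. Parisi formula for the ground state energy in the mixed p-spin model. Ann. Probab. 45, 4617–4631.

Bayati, M., Montanari, A., 2012. The LASSO risk for Gaussian matrices. IEEE Trans. Inform. Theory 58, 1997–2017.

Bereyhi, A., Müller, R.R., Schulz-Baldes, H., 2019. Statistical mechanics of MAP estimation: General replica ansatz. IEEE Trans. Inform. Theory 65, 7896–7934.

Chen, H.-B., Issa, V., Mourrat, J.-C., 2025. Free energy of non-convex multi-species spin glasses with centered Ising spins. Preprint.

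Chen, H.-B., Mourrat, J.-C., 2025. On the free energy of vector spin glasses with nonconvex interactions. Probab. Math. Phys. 6, 1–80.

Crisanti, A., Sommers, H.-J., 1992. The spherical p-spin interaction spin glass model: The statics. Z. Phys. B 87, 341–354.

Guerra, F., 2003. Broken replica symmetry bounds in the mean field spin glass model. Comm. Math. Phys. 233, 1–12.

Kabashima, Y., Wadayama, T., Tanaka, T., 2009. A typical reconstruction limit for compressed sensing based on Lp-norm minimization. J. Stat. Mech., L09003.

Liu, S.X., Adhikari, T., Pandit, P., 2026. Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.

Loh, P.-L., Wainwright, M.J., 2017. Support recovery without incoherence: A case for nonconvex regularization. Ann. Statist. 45, 2455–2482.

Mourrat, J.-C., 2021. Nonconvex interactions in mean-field spin glass models. Probab. Math. Phys. 2, 281–339.

Panchenko, D., 2013a. The Parisi ultrametricity conjecture. Ann. of Math. 177, 383–393.

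Panchenko, D., 2013b. The Sherrington–Kirkpatrick Model. Springer.

Rangan, S., Fletcher, A.K., Goyal, V.K., 2012. Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing. IEEE Trans. Inform. Theory 58, 1902–1923.

Stojnic, M., 2013. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

Stojnic, M., 2023. Fully lifted random duality theory. Preprint.

Stokell, B.G., Shah, R.D., Tibshirani, R.J., 2021. Modelling high-dimensional categorical data using nonconvex fusion penalties. J. R. Stat. Soc. Ser. B 83, 579–611.

Thrampoulidis, C., Abbasi, E., Hassibi, B., 2018. Precise error analysis of regularized M-estimators in high dimensions. IEEE Trans. Inform. Theory 64, 5592–5628.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., Knight, K., 2005. Sparsity and smoothness via the fused lasso. J. R. Stat. Soc. Ser. B 67, 91–108.

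Vilucchio, M., Dandi, Y., et al., 2025. Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. Preprint.

Xiu, X., Liu, W., Li, L., Kong, L., 2019. Alternating direction method of multipliers for nonconvex fused regression problems. Comput. Statist. Data Anal. 136, 59–71.

Xu, S., Fan, Z., 2019. Iterative alpha expansion for estimating gradient-sparse signals from linear measurements. arXiv:1905.06097.

Zhang, B., Xu, W., Cai, J.-F., Lai, L., 2015. Precise phase transition of total variation minimization. arXiv:1509.04376.

Zhang, C.-H., Zhang, T., 2012. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist. Sci. 27, 576–593.
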